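\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sonc}{\mathrm{sonc}}

\title[From the dual SONC cone into the moment cone]{The heat flow from the dual SONC cone into the moment cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $H_t$ be the operator which multiplies the coefficient of $x^\alpha$ by $e^{t\|\alpha\|^2}$. We prove that $H_t$ maps every non-negative polynomial in $n$ variables, of arbitrary degree, to a sum of non-negative circuit polynomials if and only if $t\ge t_n$, where $t_n$ is given in terms of Jacobi theta functions by $(\vartheta_2/\vartheta_4)(e^{-4t_n})=2^{1/n}-1$. In particular, $t_1=\pi/4$ and $t_n\sim\log n$. Dually, we obtain a sharp log-convexity criterion for moment sequences on $\R^n$.
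\end{abstract}

\maketitle

\section{Introduction}

Sums of non-negative circuit polynomials (SONC), introduced by Iliman and de Wolff \cite{IdW}, certify non-negativity by the inequality of arithmetic and geometric means. Their counterparts on the positive orthant are the SAGE certificates of Chandrasekaran and Shah \cite{CS}. Dressler, Naumann and Theobald \cite{DNT} determined the dual SONC cone. It contains the moment cone, and they showed that the containment is strict already for univariate quartics. We ask how much larger than the moment cone it can be, uniformly in the degree.

Call the points of $(2\Z)^n$ \emph{even}. A \emph{circuit} is a tuple $(\alpha(1),\ldots,\alpha(k),\beta)$ in $\N_0^n$, $k\ge2$, where the $\alpha(i)$ are even and affinely independent and $\beta$ lies in the relative interior of their convex hull. For a finite set $\A\subseteq\N_0^n$, let $\mathcal P(\A)$ be the cone of polynomials with support in $\A$ which are non-negative on $\R^n$. Its members supported on a circuit in $\A$ or on one point generate the closed convex cone $C_\sonc(\A)$. A polynomial is \emph{SONC} if it lies in $C_\sonc(\A)$ for some $\A$. In that case any $\A$ containing its support will do \cite{MCW,Wang}. Dual cones refer to the pairing $v(f)=\sum_\alpha c_\alpha v_\alpha$ for $f=\sum_\alpha c_\alpha x^\alpha$, so that $(\mathcal P(\A))^*$ is the closed moment cone.

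The description of $(C_\sonc(\A))^*$ in \cite{DNT} is a log-convexity condition. This suggests measuring the gap between the two dual cones by the amount of log-convexity that must be added to close it.

\begin{definition}
For $t\in\R$, and with the Euclidean norm $\|\cdot\|$, set
\[
H_tf \ = \ \sum_\alpha e^{t\|\alpha\|^2}c_\alpha x^\alpha
\quad\text{and}\quad
H_tv \ = \ \big(e^{t\|\alpha\|^2}v_\alpha\big)_\alpha .
\]
\end{definition}

The operator $H_t=\exp(t\sum_i(x_i\partial_i)^2)$ is the heat flow in logarithmic coordinates. It preserves supports. For $t>0$ it also preserves non-negativity, since $H_tf(x)$ is the expectation of $f(x_1e^{g_1},\ldots,x_ne^{g_n})$ for independent centered Gaussians $g_i$ of variance $2t$.

We show that after a time $t_n$ depending only on $n$, the flow has carried the whole dual SONC cone into the moment cone. Equivalently, it has made every non-negative polynomial SONC. Theorem~\ref{th:main} determines the least such time exactly for every $n$. For sums of squares in place of SONC polynomials, no such time exists when $n\ge2$ (Example~\ref{ex:motzkin}).

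The closest earlier results that we know are of two kinds. Blekherman, Rinc\'on, Sinn, Vinzant and Yu \cite{BRSVY} describe the tropicalization of the moment cone by the convexity conditions which also underlie the dual SONC cone. This is a limit statement for a fixed support. In one variable, a positive sequence with $v_{k-1}v_{k+1}\ge c\,v_k^2$ is a moment sequence for $c\approx4.06$ by Bisgaard and Sasv\'ari \cite{BS}, and for the optimal constant $c=4$ by Katkova and Vishnyakova \cite{KV}. These results rest on the positivity of Hankel matrices, which does not characterize moment sequences in several variables. Theorem~\ref{th:moments} is a sharp criterion of this type in every dimension, and it allows arbitrary signs at the non-even exponents.

Three further works contain related ideas. Curto, di Dio, Korda and Magron \cite{CDKM} study when the ordinary heat flow turns non-negative polynomials into sums of squares. Forsg{\aa}rd, Novikov and Shapiro \cite{FNS} use Gaussian multipliers to compare real and tropical roots. The number $2^{1/n}-1$ is the Bohr radius of the Boolean cube, found by Defant, Masty{\l}o and P\'erez \cite{DMP}; our summation over parity classes and our use of a product example parallel their argument.

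Section~\ref{se:weights} restates the description of the dual cone in terms of convex functions and derives linear inequalities for the coefficients of $H_tf$. Section~\ref{se:main} contains the main theorem and its proof. Section~\ref{se:appl} applies it to the moment problem and to SONC bounds in optimization.

\section{Convex functions and theta weights}\label{se:weights}

We use the following description of the dual cone.

\begin{prop}[{\cite[Theorem 3.1]{DNT}}]\label{pr:dual}
A vector $v\in\R^\A$ lies in $(C_\sonc(\A))^*$ if and only if $v_\alpha\ge0$ for all even $\alpha$ and, for each circuit $(\alpha(1),\ldots,\alpha(k),\beta)$ in $\A$, there are $v^*\ge|v_\beta|$ and $\tau\in\R^n$ with
\[
v^*\log\frac{v^*}{v_{\alpha(j)}} \ \le \ (\beta-\alpha(j))^T\tau,\qquad 1\le j\le k .
\]
Here $0\log\frac0y=0$ for $y\ge0$ and $y\log\frac y0=\infty$ for $y>0$.
\end{prop}

The next lemma is a reformulation of it (cf.\ also \cite{KNT}).

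\begin{lemma}\label{le:convex}
A polynomial $p=\sum_\alpha a_\alpha x^\alpha$ is SONC if and only if
\[
\Phi_\varphi(p) \ := \ \sum_{\alpha\text{ even}}a_\alpha e^{\varphi(\alpha)}-\sum_{\beta\text{ not even}}|a_\beta|e^{\varphi(\beta)} \ \ge \ 0
\]
for all convex functions $\varphi:\R^n\to\R$.
\end{lemma}

\begin{proof}
Let $p\ge0$ be supported on a circuit with inner point $\beta$, and let $\ell\le\varphi$ be affine with $\ell(\beta)=\varphi(\beta)$. Then $\Phi_\varphi(p)\ge\Phi_\ell(p)$, and the latter is a positive multiple of a value of $p$. Since $\Phi_\varphi$ is superadditive, the condition is necessary.

Conversely, let $\A=\{0,\ldots,2d\}^n$ contain the support of $p$ and let $v\in(C_\sonc(\A))^*$. We must show $v(p)\ge0$. Adding a small multiple of the all-ones vector, we may assume $v_\alpha>0$ for even $\alpha$. Let $\varphi$ be the largest convex function on $[0,2d]^n$ with $\varphi(\alpha)\le\log v_\alpha$ for even $\alpha$. It is a maximum of finitely many affine functions and so extends to $\R^n$.

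For $\beta\in\A$ we have $\varphi(\beta)=\sum_{j=1}^k\nu_j\log v_{\alpha(j)}$, where the $\nu_j>0$ are the barycentric coordinates of $\beta$ with respect to some affinely independent even points $\alpha(j)\in\A$. We claim $|v_\beta|\le e^{\varphi(\beta)}$. This is clear for $k=1$, and for $k\ge2$ it follows by adding the inequalities of Proposition~\ref{pr:dual} with the weights $\nu_j$. For even $\beta$, equality holds by the choice of $\varphi$. Hence $v(p)\ge\Phi_\varphi(p)\ge0$.
\end{proof}

\subsection*{The weights}
For $t>0$ we write $q=e^{-t}$ and $Q=q^4$ throughout, and we set
\[
\Theta_2(x)=\sum_{k\text{ odd}}q^{k^2}x^k,\qquad
\Theta_4(x)=\sum_{k\text{ even}}(-1)^{k/2}q^{k^2}x^k,\qquad
\lambda(t)=\frac{\Theta_2(1)}{\Theta_4(1)},
\]
with sums over integers of both signs. In classical notation, $\lambda=\lambda(t)=\vartheta_2(Q)/\vartheta_4(Q)$. Jacobi's triple product formula reads
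\begin{equation}\label{eq:triple}
\Theta_4(x) \ = \ \prod_{m\ge1}(1-Q^{2m})(1-Q^{2m-1}x^2)(1-Q^{2m-1}x^{-2}).
\end{equation}
It shows that $\lambda\ge2q$ and that $\lambda(t)$ decreases strictly from $\infty$ to $0$.

A finitely supported real array $a=(a_\alpha)_{\alpha\in\Z^n}$ is \emph{admissible} if
\[
\mathrm{ev}_x(a):=\sum_\alpha a_\alpha q^{\|\alpha\|^2}x^\alpha\ge0\quad\text{for all }x\in(\R\setminus\{0\})^n .
\]
If $f\ge0$, the coefficient array of $H_tf$ is admissible. If $a$ is admissible and $\ell$ is affine, then $(a_\alpha e^{\ell(\alpha)})_\alpha$ is admissible. For $n=1$, call a linear functional \emph{positive} if it is a series $\sum_m c_m\mathrm{ev}_{x_m}$ with $c_m\ge0$ which converges absolutely on each array. A tensor product of $n$ positive functionals is non-negative on admissible arrays.

\begin{lemma}\label{le:weights}
There are numbers $w_k=w_{-k}>0$, for odd $k$, with
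\begin{equation}\label{eq:w}
\sum_kw_k=\lambda,\qquad w_1\ge q,\qquad w_{2m+1}\le(1+Q)Q^mw_1\quad(m\ge0)
\end{equation}
and the following property. Set
\[
G_\beta(a)=\sum_{k\text{ even}}q^{k^2}a_{\beta+k},\qquad
E^\theta_\beta(a)=\sum_{k\text{ odd}}w_ke^{k\theta}a_{\beta+k},\qquad
O_\beta(a)=a_\beta .
\]
Then $G_\beta$ is positive for even $\beta$, and $E_\beta^\theta\pm O_\beta$ is positive for odd $\beta$ and all $\theta\in\R$.
\end{lemma}

\begin{proof}
By \eqref{eq:triple}, near the unit circle we have $1/\Theta_4(x)=\sum_{m\in\Z}c_mx^{2m}$ with $c_m\ge0$ and $c_0\ge1$. Define $w_k$ by $\omega(x):=\Theta_2(x)/\Theta_4(x)=\sum_kw_kx^k$. Comparing coefficients gives
\begin{equation}\label{eq:conv}
\sum_mc_mq^{(k-2m)^2}=w_k\quad(k\text{ odd}),\qquad
\sum_m(-1)^mc_mq^{(k-2m)^2}=\mathbf 1_{k=0}\quad(k\text{ even}).
\end{equation}
In particular $w_k>0$ and $w_1\ge q$, while $\sum_kw_k=\omega(1)=\lambda$.

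A shift of the summation index shows $\omega(Qx)=-\omega(x)$. The only poles of $\omega$ with $Q\le|x|\le1$ are the simple poles $\pm q^2$. Integrating $\omega(x)x^{-k-1}$ over the boundary of this annulus gives $(1+Q^{-k})w_k=c\,q^{-2k}$ for odd $k$, with a constant $c$. Thus $w_k=c/(q^{2k}+q^{-2k})$, as in the classical Fourier series of Jacobi's function $\mathrm{cn}$. This proves \eqref{eq:w}.

For $\sigma=\pm1$, the functional $F_{y,\sigma}(a)=\sum_\alpha\sigma^\alpha e^{(\alpha-\beta)\theta}q^{(\alpha-y)^2}a_\alpha$ is a positive multiple of $\mathrm{ev}_x$ with $x=\sigma e^\theta q^{-2y}$. For even $\beta$ and $\theta=0$ we have $2G_\beta=F_{\beta,1}+F_{\beta,-1}$. For odd $\beta$, \eqref{eq:conv} gives $E^\theta_\beta\pm O_\beta=\sum_mc_mF_{\beta+2m,\pm(-1)^m}$.
\end{proof}

For $\gamma\in\Z^n$ let $S(\gamma)=\{i:\gamma_i\text{ is odd}\}$. For $S\subseteq\{1,\ldots,n\}$ put
\begin{align*}
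Z_S&=\{z\in\Z^n: z_i\text{ is odd for }i\in S,\ z_i=0\text{ for }i\notin S\},\\
N_S&=\{\eta\in(2\Z)^n:\eta_i=0\text{ for }i\in S\}.
\end{align*}
Give $z\in Z_S$ the weight $W(z)=\prod_{i\in S}w_{z_i}$, so that $\sum_{z\in Z_S}W(z)=\lambda^{|S|}$. For an array $a$ define
\[
\bar a_\gamma \ = \ \sum_{z\in Z_{S(\gamma)}}W(z)\,a_{\gamma+z}.
\]
This involves only entries at even points, and $\bar a_\gamma=a_\gamma$ for even $\gamma$.

\begin{lemma}\label{le:master}
Let $a$ be admissible.

$(1)$ If $\alpha$ is even, then $\sum_{\eta\in(2\Z)^n}q^{\|\eta\|^2}a_{\alpha+\eta}\ge0$.

$(2)$ If $\mu\in\Z^n$, $j\in S(\mu)$, $s=\pm1$ and $\theta\in\R$, then, with $\e_j$ the $j$-th unit vector,
\begin{multline*}
\sum_{\eta\in N_{S(\mu)}}q^{\|\eta\|^2}\Big[\bar a_{\mu+\eta}-s\,a_{\mu+\eta}\\
+\sum_{k\text{ odd}}w_k\big((\cosh k\theta-1)\,\bar a_{\mu+\eta+k\e_j}+(\sinh k\theta)\,a_{\mu+\eta+k\e_j}\big)\Big] \ \ge \ 0 .
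\end{multline*}
\end{lemma}

\begin{proof}
For (1), apply $\bigotimes_iG_{\alpha_i}$. For (2), apply $G_{\mu_i}$ in the coordinates $i\notin S(\mu)$, and let $S=S(\mu)\setminus\{j\}$. If $S=\emptyset$, apply $E^\theta_{\mu_j}-sO_{\mu_j}$ in coordinate $j$.

Otherwise put $E_S=\bigotimes_{i\in S}E^0_{\mu_i}$ and $O_S=\bigotimes_{i\in S}O_{\mu_i}$. For $\sigma=\pm1$, the functional $E_S+\sigma O_S$ is the average of $\bigotimes_{i\in S}(E^0_{\mu_i}+\sigma_iO_{\mu_i})$ over all signs with $\prod_i\sigma_i=\sigma$. The claim follows by applying
\[
\frac12\sum_{\sigma=\pm1}(E_S+\sigma O_S)\otimes(E^{\sigma\theta}_{\mu_j}-s\sigma O_{\mu_j})
\]
in the coordinates $S(\mu)$, since the terms $E_S\otimes O_{\mu_j}$ cancel.
\end{proof}

\section{The critical time}\label{se:main}

Let $t_n$ be the unique positive solution of
\[
\lambda(t_n) \ = \ 2^{1/n}-1 .
\]

\begin{thm}\label{th:main}
For $n\ge1$ and $t>0$, the following are equivalent.
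\begin{enumerate}
\item $H_tf$ is SONC for every non-negative $f\in\R[x_1,\ldots,x_n]$.
\item $H_t(g^2)$ is SONC for every $g\in\R[x_1,\ldots,x_n]$.
\item $H_t\big((C_\sonc(\A))^*\big)\subseteq(\mathcal P(\A))^*$ for every finite $\A\subseteq\N_0^n$.
\item $t\ge t_n$.
\end{enumerate}
\end{thm}

Poisson summation gives $\vartheta_2(e^{-\pi})=\vartheta_4(e^{-\pi})$, and $\lambda=2q(1+O(q^4))$ for small $q$. This yields the following values.

\begin{cor}
The critical times are $t_1=\pi/4$, $t_2\approx1.578$, $t_3\approx2.041$, and
\[
t_n \ = \ \log\frac{2}{2^{1/n}-1}+O(n^{-4}) \ = \ \log\frac{2n}{\log2}+O(n^{-1}).
\]
\end{cor}

The main work lies in the implication $(4)\Rightarrow(1)$, which is the content of Lemmas~\ref{le:uni} and~\ref{le:multi}. We begin with the extremal polynomials.

\begin{lemma}\label{le:lower}
If $0<t<t_n$, there is a polynomial $g$ with $\Phi_0(H_t(g^2))<0$.
\end{lemma}

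\begin{proof}
Let $\varepsilon_m=(-1)^{\lfloor m/2\rfloor}$ and $g_N(x)=\sum_{m=0}^{N-1}\varepsilon_mq^{2m^2}x^m$. The coefficients of $H_t(g_N^2)$ are
\[
a_\alpha=\sum_{m+m'=\alpha}\varepsilon_m\varepsilon_{m'}q^{(m-m')^2}.
\]
The sign $\varepsilon_m\varepsilon_{m'}$ is $(-1)^{(m-m')/2}$ for even $\alpha$ and $(-1)^{(\alpha-1)/2}$ for odd $\alpha$. Hence, as $N\to\infty$,
\[
A:=\sum_{\alpha\text{ even}}a_\alpha=N\Theta_4(1)+O(1),\qquad
A':=\sum_{\alpha\text{ odd}}|a_\alpha|=N\Theta_2(1)+O(1).
\]
For $g=\prod_{i=1}^ng_N(x_i)$ and large $N$, summation over the parity classes gives
\[
\Phi_0(H_t(g^2)) \ \le \ A^n-\sum_{S\ne\emptyset}(A')^{|S|}A^{n-|S|} \ = \ A^n\big(2-(1+A'/A)^n\big).
\]
This is eventually negative, because $A'/A\to\lambda(t)>2^{1/n}-1$.
\end{proof}

From now on let $t=t_n$. Fix a non-negative polynomial $f$ and a convex function $\varphi$. Let $a$ be the coefficient array of $H_tf$, and put $b_\alpha=a_\alpha e^{\varphi(\alpha)}$ for $\alpha\in\Z^n$. By Lemma~\ref{le:convex}, our goal is
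\begin{equation}\label{eq:goal}
\sum_{\beta\text{ not even}}|b_\beta| \ \le \ \sum_{\alpha\text{ even}}b_\alpha .
\end{equation}
For each $\gamma\in\Z^n$ choose an affine function $\ell_\gamma\le\varphi$ with $\ell_\gamma(\gamma)=\varphi(\gamma)$, and set
\[
D_\gamma=\varphi-\ell_\gamma\ge0,\qquad
\delta_\gamma=1-e^{-D_\gamma},\qquad
b^\gamma_\alpha=a_\alpha e^{\ell_\gamma(\alpha)}=b_\alpha(1-\delta_\gamma(\alpha)).
\]
Each array $b^\gamma$ is admissible. Write $y^\pm=\max\{\pm y,0\}$. Lemma~\ref{le:master}(1), applied to $b^\alpha$, gives
\begin{equation}\label{eq:neg}
b_\alpha^- \ \le \ \sum_{\eta\in(2\Z)^n\setminus\{0\}}q^{\|\eta\|^2}b^+_{\alpha+\eta}\qquad(\alpha\text{ even}).
\end{equation}

The idea is to distribute the positive even terms according to the weights $W$, so that $\gamma$ receives
\[
B_\gamma \ = \ \sum_{z\in Z_{S(\gamma)}}W(z)\,b^+_{\gamma+z}.
\]
Since $\sum_{S\neq\emptyset}\lambda^{|S|}=(1+\lambda)^n-1=1$, we have
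\begin{equation}\label{eq:budget}
\sum_{\beta\text{ not even}}B_\beta \ = \ \sum_{\alpha\text{ even}}b_\alpha^+ .
\end{equation}
So \eqref{eq:goal} would follow if $|b_\gamma|\le B_\gamma$ held for all $\gamma$, where for even $\gamma$ this means $b_\gamma\ge0$. These inequalities can fail. We show that the deficits are outweighed by surpluses at other exponents.

\subsection*{The case of one variable}

\begin{lemma}\label{le:uni}
Inequality \eqref{eq:goal} holds for $n=1$.
\end{lemma}

\begin{proof}
Here $\lambda=1$ and $Q=e^{-\pi}$. Replace $\varphi$ by its piecewise linear interpolation at the even integers, which can only increase the left side of \eqref{eq:goal}. Then $b^\beta_{\beta\pm1}=b_{\beta\pm1}$ for odd $\beta$. For all $\tau>0$, Lemma~\ref{le:weights} applied to $b^\beta$ gives
\[
|b_\beta| \ \le \ U_\beta(\tau):=w_1(\tau b_{\beta+1}+\tau^{-1}b_{\beta-1})+\sum_{|k|\ge3}w_k\tau^kb^+_{\beta+k}.
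\]
By \eqref{eq:w}, $\sum_{|k|\ge3}w_k\le0.1\,w_1$. Therefore
\begin{equation}\label{eq:U}
\sum_{\beta\text{ odd}}U_\beta(1) \ \le \ \sum_{\alpha\text{ even}}b_\alpha+0.1\,w_1\sum_{\alpha\text{ even}}b^-_\alpha .
\end{equation}

Call an odd $\beta$ \emph{falling} if $b_{\beta-1}>0$ and $b_{\beta+1+2m}\le4^{m-1}b_{\beta-1}$ for all $m\ge0$. Define \emph{rising} by reflection. No $\beta$ is both. For falling $\beta$,
\begin{align}
U_\beta(1)-U_\beta(\tfrac54)
&\ge w_1b_{\beta-1}\Big(\frac15-\frac1{16}-(1+Q)\sum_{m\ge1}4^{m-1}Q^m\big((\tfrac54)^{2m+1}-1\big)\Big)\notag\\
&\ge 0.07\,w_1b_{\beta-1},\label{eq:gain}
\end{align}
since the last term in the bracket has absolute value less than $0.067$. For rising $\beta$, the choice $\tau=4/5$ saves $0.07\,w_1b_{\beta+1}$ in the same way.

Let $\alpha$ be even with $b_\alpha<0$, and choose an even $\alpha'$ maximizing $2^{-|\alpha-\alpha'|}b_{\alpha'}$. By \eqref{eq:neg}, $b_{\alpha'}>0$. Suppose that $\alpha'=\alpha-2d$ with $d\ge1$; the other case is symmetric. Since $|2d-2-2m|\le2d-2+2m$, maximality shows that $\beta=\alpha'+1$ is falling. We assign $\alpha$ to this $\beta$. Maximality and \eqref{eq:neg} also give
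\[
b^-_\alpha \ \le \ 4^{-d}b_{\beta-1}\sum_{m\ne0}4^{|m|}Q^{m^2} \ \le \ 0.35\cdot4^{-d}b_{\beta-1}.
\]
Summing over $d\ge1$, all $\alpha$ assigned to $\beta$ contribute at most $0.012\,w_1b_{\beta-1}$ to the last term of \eqref{eq:U}. This is less than the saving \eqref{eq:gain}.
\end{proof}

\subsection*{The case of several variables}

Let $n\ge2$, and set
\[
K=\frac{n-1}{q},\qquad
\Lambda=\sum_{S\subseteq\{1,\ldots,n-1\}}|S|\,\lambda^{|S|}=(n-1)\frac{2\lambda}{(1+\lambda)^2}.
\]
We will use the bounds
\begin{equation}\label{eq:num}
\begin{gathered}
1\le n-1\le0.21K,\qquad \Lambda\le0.42(n-1),\\
(n-1)Q\le0.00185,\qquad nQ\le0.0037,\qquad n(n-1)q^3\le0.018 .
\end{gathered}
\end{equation}
They follow from $2q\le\lambda=2^{1/n}-1\le\sqrt2-1$. For $n=2,3$ one substitutes directly, and for $n\ge4$ one uses $q\le0.095$ and $nq\le0.38$.

Choose signs $s_\gamma=\pm1$ with $s_\gamma b_\gamma=|b_\gamma|$. For non-even $\beta$ define
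\begin{gather*}
h(\beta,\gamma)=\overline{b^\beta}_\gamma-s_\beta b^\beta_\gamma,\qquad
R_\beta=\sum_{\eta\in N_{S(\beta)}\setminus\{0\}}q^{\|\eta\|^2}h(\beta,\beta+\eta)^+,\\
L_\beta=\sum_{z\in Z_{S(\beta)}}W(z)\,b^+_{\beta+z}\,\delta_\beta(\beta+z).
\end{gather*}
For even $\alpha$ put $R_\alpha=b^-_\alpha$ and $L_\alpha=0$. Finally, for all $\gamma$ let
\[
Y_\gamma \ = \ B_\gamma-|b_\gamma|+R_\gamma ,
\]
which vanishes for even $\gamma$. The families $B,R,L,Y$ are summable, since $b$ has finite support and $h(\beta,\gamma)\le B_\gamma+|b_\gamma|$.

We have $h(\beta,\beta)\le B_\beta-L_\beta-|b_\beta|$. Hence Lemma~\ref{le:master}(2) with $\theta=0$ gives
\begin{equation}\label{eq:untilted}
0 \ \le \ \sum_{\eta\in N_{S(\beta)}}q^{\|\eta\|^2}h(\beta,\beta+\eta) \ \le \ Y_\beta-L_\beta
\end{equation}
for non-even $\beta$. Consequently, for all $\gamma$,
\begin{equation}\label{eq:sandwich}
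0\le L_\gamma\le Y_\gamma,\qquad B_\gamma-Y_\gamma\le|b_\gamma|\le B_\gamma+R_\gamma .
\end{equation}
Thus $R_\gamma$ bounds the deficit at $\gamma$, and $Y_\gamma$ is the surplus once $R_\gamma$ is granted.

By \eqref{eq:budget}, inequality \eqref{eq:goal} is equivalent to $\sum_\gamma R_\gamma\le\sum_\gamma Y_\gamma$. Assume, for a contradiction, that it fails. After scaling $f$ we then have
\begin{equation}\label{eq:assume}
\sum_\gamma L_\gamma \ \le \ \sum_\gamma Y_\gamma \ < \ \sum_\gamma R_\gamma \ = \ 1 .
\end{equation}
This assumption stays in force until the end of the proof of Lemma~\ref{le:multi}.

We measure the jumps between neighboring even terms by
\[
J \ = \ \max_{u\in\{\pm\e_1,\ldots,\pm\e_n\}}\ \sum_{\alpha\text{ even}}\big(b^+_{\alpha+2u}-2b^+_\alpha\big)^+ .
\]
For even $y$ let $r(y)=\frac12\sum_i|y_i|$. Induction on $r(y)$ shows that every function $\chi:(2\Z)^n\to[0,1]$ satisfies
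\begin{equation}\label{eq:shift}
\sum_\alpha\chi(\alpha)b^+_{\alpha+y} \ \le \ 2^{r(y)}\sum_\alpha\chi(\alpha)b^+_\alpha+(2^{r(y)}-1)J .
\end{equation}

A \emph{step in direction $j$} is a pair $(\beta,\gamma)$ with $\beta_j$ even and $\gamma=\beta\pm2\e_j$. Its midpoint is always denoted by $\mu$. The step is \emph{even} if $\beta$ is even, and \emph{proper} otherwise. The next lemma says that a large change along a step forces a surplus at its midpoint.

\begin{lemma}\label{le:step}
Let $\mathcal L$ be a set of steps with a common difference $\gamma-\beta$, which are all even or all proper. Put $\Lambda'=1$ in the first case and $\Lambda'=\Lambda$ in the second. Then
\[
5\sum_{\mathcal L}|b^\mu_\gamma-b^\mu_\beta| \ \le \ 1.16\sum_{\mathcal L}(B_\beta+B_\gamma)+\frac{12}{w_1}\sum_{\mathcal L}(Y_\mu-L_\mu)+0.32\,(1+\Lambda'J).
\]
\end{lemma}

\begin{proof}
Let $j$ be the direction. Apply Lemma~\ref{le:master}(2) to $b^\mu$ with $s=s_\mu$ and $e^{|\theta|}=3/2$, so that $\cosh\theta-1=1/12$ and $|\sinh\theta|=5/12$. Choose the sign of $\theta$ such that the two $\sinh$-terms with $(\eta,k)=(0,\pm1)$ have a non-positive sum. By \eqref{eq:untilted} and \eqref{eq:sandwich},
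\begin{equation}\label{eq:onestep}
5|b^\mu_\gamma-b^\mu_\beta| \ \le \ B_\beta+B_\gamma+\frac{12}{w_1}(Y_\mu-L_\mu)+12\,T_\mu,
\end{equation}
where
\[
T_\mu=\sum_{(\eta,k)\ne(0,\pm1)}q^{\|\eta\|^2}\frac{w_k}{w_1}\big((\tfrac32)^{|k|}-1\big)(B+R)_{\mu+\eta+k\e_j}.
\]
As the terms are non-negative, we may let $\eta$ run over all of $N_{\{j\}}$.

The point $\mu+\eta+k\e_j$ differs from the nearer end of the step by an even vector $y$ with $r(y)=r(\eta)+(|k|-1)/2$. For fixed $(\eta,k)$, sum over $\mathcal L$. Bound the $R$-terms by \eqref{eq:assume}, and apply \eqref{eq:shift} separately for each $z$ in the definition of $B$. These $z$ have total weight at most $\Lambda'$. We obtain
\[
\sum_{\mathcal L}T_\mu\le\kappa\Big(\sum_{\mathcal L}(B_\beta+B_\gamma)+2\Lambda'J+2\Big),
\]
with
\[
\kappa=\Big(\sum_{\eta\in N_{\{j\}}}q^{\|\eta\|^2}2^{r(\eta)}\Big)\Big(\sum_{m\ge0}\frac{w_{2m+1}}{w_1}\big((\tfrac32)^{2m+1}-1\big)2^m\Big)-\frac12 .
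\]
By \eqref{eq:w} and \eqref{eq:num}, the first factor is at most $\big(\frac{1+2Q}{1-2Q}\big)^{n-1}\le1.0075$ and the second is at most $0.509$. So $12\kappa\le0.16$, and summing \eqref{eq:onestep} proves the lemma.
\end{proof}

\begin{lemma}\label{le:jump}
We have $J\le3.5/q$, and hence $\Lambda J\le1.5K$.
\end{lemma}

\begin{proof}
Let $u$ attain the maximum in the definition of $J$. Let $\mathcal L$ consist of the even steps with $\gamma=\beta+2u$ and $b_\gamma>2b^+_\beta$. With $P=\sum_{\mathcal L}b_\beta^+$ we have $\sum_{\mathcal L}b_\gamma=J+2P$. Moreover $b^\mu_\gamma-b^\mu_\beta\ge b_\gamma-b_\beta^+-L_\mu/w_1$. Lemma~\ref{le:step} and \eqref{eq:assume} yield
\[
5(J+P) \ \le \ 1.16(J+3P)+12/q+0.32(1+J).
\]
Thus $3.52J\le12/q+0.32\le12.1/q$.
\end{proof}

For a proper step and $z\in Z_{S(\beta)}$, define
\[
\Delta(\beta,\gamma,z) \ = \ \delta_\mu(\gamma)+\delta_\mu(\beta+z)+2\cdot\mathbf 1_{s_\beta\ne s_\gamma} \ \in \ [0,4].
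\]
It records how far $\varphi$ is from being affine around $\mu$, and whether the sign changes. For $u=\pm\e_j$ let
\[
C(u) \ = \ \sum_{\substack{(\beta,\gamma)\text{ proper}\\ \gamma=\beta+2u}}\ \sum_{z\in Z_{S(\beta)}}W(z)\,b^+_{\gamma+z}\,\Delta(\beta,\gamma,z).
\]

\begin{lemma}\label{le:defect}
For each $j$ we have $C(\e_j)+C(-\e_j)\le38K$.
\end{lemma}

\begin{proof}
Write $C(\e_j)+C(-\e_j)=M+M'+2V$ according to the three terms of $\Delta$.

\emph{The first term.} Here $M=\sum B_\gamma\delta_\mu(\gamma)$, summed over all proper steps in direction $j$. Fix such a step and let $S=S(\gamma)$. Call $\alpha=\gamma+z$ a \emph{vertex} of $\gamma$ if $z\in Z_S$ has entries in $\{0,\pm1\}$. For $i\in S$ let $\alpha^i=\alpha-2z_i\e_i$ be the adjacent vertex. Then $\gamma=\alpha+\frac12\sum_{i\in S}(\alpha^i-\alpha)$. The function $D_\mu-D_\gamma$ is affine, lies between $-D_\gamma$ and $D_\mu$, and has the value $D_\mu(\gamma)$ at $\gamma$. Hence $D_\mu(\gamma)\le D_\mu(\alpha)+\sum_{i\in S}(D_\mu(\alpha^i)+D_\gamma(\alpha))$. Since $1-e^{-x}$ is increasing and subadditive on $[0,\infty)$, the same inequality holds with $\delta$ in place of $D$. It follows that
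\[
b^+_\alpha\delta_\mu(\gamma) \ \le \ b_\alpha^+\delta_\mu(\alpha)+\sum_{i\in S}\Big(2b^+_{\alpha^i}\delta_\mu(\alpha^i)+b_\alpha^+\delta_\gamma(\alpha)+(b^+_\alpha-2b^+_{\alpha^i})^+\Big).
\]
Multiply by $w_1^{|S|}$, sum over all vertices and steps, and call the resulting left side $M_0$. The two steps with midpoint $\mu$ have disjoint vertex sets, on which $L_\mu$ has the weight $w_1^{|S|+1}$. Each $\gamma$ is the end of two steps. Using $|S|\le n-1$, $2w_1\le\lambda$ and \eqref{eq:assume}, we get
\[
M_0 \ \le \ \frac{2n-1}{q}+2(n-1)+2\Lambda J \ \le \ 6.42K .
\]
To pass to $M$, use \eqref{eq:shift} to move each point $\gamma+z$ to the nearest vertex of $\gamma$. Put $\rho=\sum_{m\ge0}2^mw_{2m+1}/w_1\le1+3Q$, so that $\rho^{n-1}\le1.01$. Then
\[
M \ \le \ \rho^{n-1}M_0+2(\rho^{n-1}-1)\Lambda J \ \le \ 7K .
\]

\emph{The second term.} Use \eqref{eq:shift} to move $\gamma+z$ to $\beta+z$. This point has the weight $w_1W(z)$ in $L_\mu$, so
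\[
M'\le\frac2{w_1}\sum_\mu L_\mu+2\Lambda J\le5K .
\]

\emph{The third term.} We have $V=\sum_{\mathcal L}(B_\beta+B_\gamma)$, where $\mathcal L$ is the set of proper steps with $\gamma=\beta+2\e_j$ and $s_\beta\ne s_\gamma$. For these steps \eqref{eq:sandwich} gives
\[
|b^\mu_\gamma-b^\mu_\beta|=|b^\mu_\gamma|+|b^\mu_\beta|\ge B_\beta+B_\gamma-B_\beta\delta_\mu(\beta)-B_\gamma\delta_\mu(\gamma)-Y_\beta-Y_\gamma .
\]
By Lemma~\ref{le:step},
\[
5(V-M-2) \ \le \ 1.16V+12/q+0.32(1+\Lambda J).
\]
Hence $3.84V\le(35+2.1+12+0.55)K$, and $V\le13K$.

Altogether, $M+M'+2V\le(7+5+26)K$.
\end{proof}

\begin{lemma}\label{le:multi}
Inequality \eqref{eq:goal} holds for $n\ge2$.
\end{lemma}

\begin{proof}
We derive $\sum_\gamma R_\gamma<1$, contradicting \eqref{eq:assume}. Write each even $\eta\ne0$ as $2u_1+\cdots+2u_r$ with $r=r(\eta)$ and signed unit vectors $u_i$, in such a way that $-\eta$ is represented by $-u_1,\ldots,-u_r$. If $\beta$ is not even and $\eta\in N_{S(\beta)}$, this gives a path $\beta=\beta^{(0)},\ldots,\beta^{(r)}=\gamma$ of proper steps to $\gamma=\beta+\eta$. We claim that
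\begin{equation}\label{eq:path}
h(\beta,\gamma)^+ \ \le \ Y_\gamma+R_\gamma+\sum_{z\in Z_{S(\beta)}}W(z)\,b^+_{\gamma+z}\sum_{i=1}^r\Delta(\beta^{(i-1)},\beta^{(i)},z).
\end{equation}
Indeed, with $\xi=e^{-D_\beta}\le1$ we have
\[
h(\beta,\gamma) \ \le \ \xi(\gamma)(B_\gamma-s_\beta b_\gamma)+\sum_zW(z)\,b^+_{\gamma+z}\big(\xi(\gamma+z)-\xi(\gamma)\big).
\]
By \eqref{eq:sandwich}, the first term is at most $Y_\gamma$ if $s_\beta=s_\gamma$. Otherwise it is at most $2B_\gamma+R_\gamma$, and some step of the path changes the sign, which accounts for $2B_\gamma$ in \eqref{eq:path}.

For the second term fix $z$ and let $\psi(x)=\varphi(x)-\varphi(x+z)$. Since $\ell_\beta$ supports $\varphi$ at $\beta$, we have $D_\beta(\gamma)-D_\beta(\gamma+z)\le\psi(\gamma)-\psi(\beta)$. For a step $(\beta',\gamma')$ with midpoint $\mu$, the difference $\psi(\gamma')-\psi(\beta')$ does not change when $\varphi$ is replaced by $D_\mu$. It is therefore at most $D_\mu(\gamma')+D_\mu(\beta'+z)$. Summing along the path and using subadditivity,
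\[
\xi(\gamma+z)-\xi(\gamma) \ \le \ 1-e^{-(\psi(\gamma)-\psi(\beta))^+} \ \le \ \sum_{(\beta',\gamma')}\big(\delta_\mu(\gamma')+\delta_\mu(\beta'+z)\big).
\]
This proves \eqref{eq:path}.

By \eqref{eq:neg} and the definition of $R$, we have $\sum_\gamma R_\gamma\le\sum_{\eta\ne0}q^{\|\eta\|^2}X_\eta$, where
\[
X_\eta \ = \sum_{\substack{\beta\text{ not even}\\ \eta\in N_{S(\beta)}}}h(\beta,\beta+\eta)^+ \ + \sum_{\substack{\alpha\text{ even}\\ b_\alpha<0}}b^+_{\alpha+\eta}.
\]
The second sum is at most $(2^r-1)J$ by \eqref{eq:shift}. In the first sum insert \eqref{eq:path}, and apply \eqref{eq:shift} with $\chi=\Delta/4$ to move $\gamma+z$ to $\beta^{(i)}+z$. This gives
\[
X_\eta \ \le \ 2+\sum_{i=1}^r2^{r-i}C(u_i)+4(2^r-1-r)\Lambda J+(2^r-1)J .
\]
By Lemmas~\ref{le:jump} and~\ref{le:defect},
\[
\tfrac12(X_\eta+X_{-\eta}) \ \le \ \big(0.42+22.5(2^r-1)+6(2^r-1-r)\big)K .
\]
This is at most $23K$ for $r=1$ and at most $29\cdot2^rK$ for $r\ge2$. There are at most $(2n)^r$ even vectors with $r(\eta)=r$, and they satisfy $q^{\|\eta\|^2}\le Q^r$. So \eqref{eq:num} yields
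\[
\sum_\gamma R_\gamma \ \le \ 46\,nQK+29K\frac{(4nQ)^2}{1-4nQ} \ \le \ 48\,nQK \ = \ 48\,n(n-1)q^3 \ < \ 0.87 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (1) implies (2), and (2) implies (4) by Lemmas~\ref{le:convex} and~\ref{le:lower}. Lemmas~\ref{le:convex}, \ref{le:uni} and~\ref{le:multi} prove (1) for $t=t_n$. For $t>t_n$, apply this to the non-negative polynomial $H_{t-t_n}f$.

Finally, a SONC polynomial with support in $\A$ lies in $C_\sonc(\A)$. So (1) says that $H_t(\mathcal P(\A))\subseteq C_\sonc(\A)$ for all $\A$. Since the cones are closed and $v(H_tf)=(H_tv)(f)$, this is equivalent to (3).
\end{proof}

\begin{example}\label{ex:motzkin}
The flow takes the Motzkin polynomial to
\[
1+e^{20t}(x^4y^2+x^2y^4)-3e^{8t}x^2y^2 .
\]
A sum of squares with this Newton polygon is built from $1$, $xy$, $x^2y$ and $xy^2$, so its coefficient of $x^2y^2$ is non-negative. Hence this polynomial is never a sum of squares, whereas every sum of squares is SONC from time $t_n$ on.
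\end{example}

\section{Moment sequences and SONC programs}\label{se:appl}

A real sequence $v=(v_\alpha)_{\alpha\in\N_0^n}$ is a \emph{moment sequence} if $v_\alpha=\int x^\alpha\,d\nu$ for some positive Borel measure $\nu$ on $\R^n$. By Haviland's theorem \cite{Hav}, this holds if and only if $v(f)\ge0$ for all non-negative polynomials $f$.

\begin{thm}\label{th:moments}
Let $\varphi:\R^n\to\R$ be convex, and suppose that
\[
v_\alpha=e^{t\|\alpha\|^2+\varphi(\alpha)}\ \text{ for even }\alpha,\qquad
|v_\beta|\le e^{t\|\beta\|^2+\varphi(\beta)}\ \text{ for all other }\beta .
\]
If $t\ge t_n$, then $v$ is a moment sequence. If $0<t<t_n$, the conclusion fails for some $v$ of this form with $\varphi=0$ and $|v_\beta|=e^{t\|\beta\|^2}$ for all $\beta$.
\end{thm}

\begin{proof}
For $t\ge t_n$ and $f\ge0$ we have $v(f)\ge\Phi_\varphi(H_tf)\ge0$ by Theorem~\ref{th:main} and Lemma~\ref{le:convex}. For $t<t_n$ take $g$ from Lemma~\ref{le:lower}. For non-even $\beta$, give $v_\beta$ the sign opposite to that of the coefficient of $x^\beta$ in $g^2$ (any sign if it vanishes). Then $v(g^2)=\Phi_0(H_t(g^2))<0$.
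\end{proof}

In one variable we obtain the signed counterpart of the constant $4$ from \cite{KV}.

\begin{cor}
Let $(v_k)_{k\ge0}$ be non-zero real numbers with $v_k>0$ for even $k$ and
\[
|v_{k-1}v_{k+1}| \ \ge \ e^{\pi/2}\,v_k^2\qquad(k\ge1).
\]
Then $v$ is a moment sequence. The constant $e^{\pi/2}=4.8104\ldots$ cannot be lowered.
\end{cor}

\begin{proof}
The inequalities with the constant $e^{2t}$ say that $\log|v_k|-tk^2$ is a convex sequence. Extend it piecewise linearly to $\R$ and apply Theorem~\ref{th:moments} with $t_1=\pi/4$.
\end{proof}

Now let $p$ be supported in $\A\ni0$. Its SONC bound is $p_\sonc=\sup\{c\in\R:p-c\in C_\sonc(\A)\}$. A sufficient condition for exactness of the SONC relaxation is given in \cite[Section~4]{DNT}. The backward flow gives an estimate that holds for every $p$.

\begin{thm}
If $t\ge t_n$, then every $p\in\R[x_1,\ldots,x_n]$ satisfies
\[
\inf_{x\in\R^n}H_{-t}\,p(x) \ \le \ p_\sonc \ \le \ \inf_{x\in\R^n}p(x).
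\]
For $0<t<t_n$, the first inequality fails for some $p$.
\end{thm}

\begin{proof}
The second inequality is clear. If $H_{-t}\,p\ge c$, then $p-c=H_t(H_{-t}\,p-c)$ is SONC. For $t<t_n$ take $p=H_t(g^2)$ as in Lemma~\ref{le:lower}. Then $H_{-t}\,p\ge0$, while Lemma~\ref{le:convex} gives $p_\sonc\le\Phi_0(p)<0$.
\end{proof}

\section{Final remarks and open questions}

The polynomials in Lemma~\ref{le:lower} have unbounded degree. We do not know the critical time for a fixed degree $d$, or how fast it approaches $t_n$ as $d$ grows. One may also replace $t\|\alpha\|^2$ by an arbitrary quadratic form. By Lemma~\ref{le:convex}, the set of forms for which Theorem~\ref{th:main}(1) holds is stable under adding positive semidefinite forms, and we have located one point of its boundary.

The same question can be asked for the SAGE cone and the positive orthant. The substitution $x_i\mapsto x_i^2$ shows that time $4t_n$ suffices there. The exact value in several variables remains open.

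\end{document}
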